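# Optimal moderate deviations for kernel-smoothed densities with ordinary smooth measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song (2010) obtained quadratic moderate deviation rates for the deconvolution kernel estimator about its mean. We determine how far these rates can be improved by any estimator of that mean which is consistent at the deviation scale $d_n$, uniformly over the unknown law. The error density is assumed to be bounded, ordinary smooth of order $\beta\ge1$, and regular away from the origin. We take $d_n=o(1/h_n)$, where $h_n$ is the bandwidth, and require Song's speed to grow faster than $\log n$. Where the unknown density is positive, Song's pointwise rate is optimal if $d_n\to0$. If $d_n$ has a positive limit, the optimal rate function is the value of an obstacle problem. If $d_n\to\infty$, the optimal speed is larger by the factor $d_n^{2\beta-1}$ and the rate function has degree $2\beta+1$, with a constant that we evaluate for $1\le\beta\le2$. The rate for the supremum norm can be improvable even when $d_n\to0$. One estimator, which does not depend on $d_n$, attains the bounds in all three regimes.

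*MSC:* primary 62G07; secondary 60F10, 62G20.

## 1. Introduction

In the errors-in-variables model one observes independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a known density $f_\varepsilon$. Let $f_X$ and $f_Y$ be the densities of $X$ and $Y$. Write $\phi_q(t)=\int e^{\mathbf ity}q(y)\,dy$, with the same notation for measures and tempered distributions, and put $\phi_\varepsilon=\phi_{f_\varepsilon}$. For a kernel $K$ and a bandwidth $h_n$, the deconvolution kernel estimator of Stefanski and Carroll (1990) is

$$\hat f_n(x)=\frac1{2\pi n}\sum_{i=1}^n\int e^{-\mathbf it(x-Y_i)}\frac{\phi_K(th_n)}{\phi_\varepsilon(t)}\,dt .$$

Whatever the law $\mu$ of $X$, it is unbiased for the smoothed density

$$\theta_n(x,\mu)=\frac1{h_n}\int K\Big(\frac{x-z}{h_n}\Big)\mu(dz).$$

We write $\theta_n(x)$ when $\mu$ has density $f_X$.

Suppose that the error is ordinary smooth, with $t^\beta\phi_\varepsilon(t)\to c\neq0$. For a sequence $b_n>0$, set

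$$d_n=\frac{b_n}{nh_n^{\beta+1}},\qquad v_n=\frac{b_n^2}{nh_n}=nh_n^{2\beta+1}d_n^2 .$$

Extending work of Gao (2003) on direct observations, Song (2010) showed that the pointwise and uniform deviations of $(\hat f_n-\theta_n)/d_n$ have speed $v_n$ and rate functions

$$I_x(\lambda)=\frac{\lambda^2}{2Lf_Y(x)},\qquad I(\lambda)=\frac{\lambda^2}{2L\|f_Y\|_\infty},\qquad L=\frac1{2\pi|c|^2}\int|t|^{2\beta}|\phi_K(t)|^2dt .$$

This paper asks whether another estimator can have smaller deviation probabilities.

The question comes from Song's condition $b_n/(nh_n)\to0$, which says that $d_n=o(h_n^{-\beta})$. For direct observations it forces $d_n\to0$. With measurement error it admits deviations as large as the density itself, and much larger ones. The perturbation of $f_X$ that corresponds to the quadratic rate then makes the density negative, so an estimator which uses nonnegativity may do better.

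Under the conditions of Section 2, and for $d_n=o(1/h_n)$, we find the exact size of the possible gain. We compare all estimators that share with $\hat f_n$ the property of estimating $\theta_n(x,\mu)$ to within $o_P(d_n)$, uniformly in $\mu$. At a point with $f_X(x)>0$, there is no gain until the deviation exceeds an explicit multiple of $f_X(x)$. Past that threshold the gain is strict, and for $d_n\to\infty$ the speed itself increases. For the supremum norm and $d_n\to0$, the optimal rate replaces $\|f_Y\|_\infty$ by the supremum of $f_Y$ over the support of $X$.

Earlier optimality results for deconvolution mainly concern risks over smoothness classes. See Carroll and Hall (1988) and Fan (1991) for pointwise rates, Lounici and Nickl (2011) for uniform rates and exponential bounds, and Butucea and Tsybakov (2008) for sharp constants with supersmooth errors. Bissantz et al. (2007) and Schmidt-Hieber et al. (2013) study suprema of linear deconvolution statistics. Kent and Ruppert (2022) impose nonnegativity by an $L^2$ projection. We know of no earlier result that identifies the effect of nonnegativity on the optimal moderate deviation exponents in this model.

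Several of our tools are borrowed. The lower bound uses the change of measure of Bahadur (1960); see also Kallenberg (1983) and Puhalskii and Spokoiny (1998). The duality between perturbations and kernels is in the spirit of Donoho (1994). Kernels with a bias of known sign are used by Dümbgen (2003) for shape-restricted curves, and comparing estimators in the order of their variances is the idea of Lepski (1990). Our variational problems are analogous to those for linear statistics of Riesz gases, for which see Le Doussal and Schehr (2024).

Section 2 gives the assumptions, the estimator and the results. Section 3 contains the proofs.

## 2. Assumptions and main results

We impose two conditions on the error.

**(A1)** $\phi_\varepsilon$ is continuously differentiable and has no zeros. For some $\beta\ge1$ and $c\ne0$, we have $t^\beta\phi_\varepsilon(t)\to c$ and $t^{\beta+1}\phi_\varepsilon'(t)=O(1)$ as $t\to+\infty$.

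**(A2)** $f_\varepsilon$ is bounded. For some integer $m>\beta$, it has $m$ continuous derivatives on $\mathbb R\setminus\{0\}$, and $\int_{|y|>\rho}(f_\varepsilon^{(m)})^2/f_\varepsilon<\infty$ for every $\rho>0$, where $0/0=0$.

These hold for the double exponential density, with $\beta=2$, and for Gamma densities with shape parameter $\beta\ge1$.

Let $\mathcal T$ be the space of continuous real functions $q$ such that $(1+y^2)q(y)$ is bounded and

$$\int(1+|t|)^{4\beta+2}\big(|\phi_q(t)|^2+|\phi_q'(t)|^2\big)dt<\infty,$$

where the derivative is weak. This space contains $C_c^\infty$, the function $(1+y^2)^{-1}$, the Gaussian kernel, and the kernel with $\phi_K(t)=(1-t^2)_+^3$. The other conditions are as follows.

**(A3)** $K\in\mathcal T$ and $\int K=1$.

**(A4)** $f_X$ is uniformly continuous.

**(A5)** $h_n\to0$, $b_n/(nh_n)\to0$ and $v_n/\log n\to\infty$.

Song's bandwidth condition (C6) implies (A5) when $h_n=O(n^{-\gamma})$ for some $\gamma>0$. We ask more than Song does of the smoothness of $K$, and of $f_\varepsilon$ away from zero. We need neither derivatives of $f_X$ nor his Vapnik–Chervonenkis condition (C7).

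We distinguish three regimes, each with its speed $s_n$.

**(R1)** $d_n\to0$, and $s_n=v_n$.

**(R2)** $d_n\to d\in(0,\infty)$, and $s_n=v_n$.

**(R3)** $d_n\to\infty$ and $d_nh_n\to0$, and $s_n=n(d_nh_n)^{2\beta+1}=d_n^{2\beta-1}v_n$.

Since $|\theta_n|\le\|K\|_\infty/h_n$, deviations of larger order than $1/h_n$ can be excluded by truncating the estimator. The boundary case $d_n\asymp1/h_n$ is not treated here.

Let $\mathcal P$ be the set of nonnegative functions in $C_c^\infty$. Put $\|q\|_\beta^2=(2\pi)^{-1}\int|t|^{2\beta}|\phi_q|^2$, with inner product $\langle\cdot,\cdot\rangle_\beta$, and let $\mathcal D$ be the operator with Fourier multiplier $|t|^{2\beta}$. For $\lambda\in\mathbb R$ and $a\ge0$, define

$$\Lambda(\lambda,a)=\sup_{\tau\in\mathbb R,\,p\in\mathcal P}\Big\{2\tau\lambda-2a\int p-\|\tau K+p\|_\beta^2\Big\},\qquad \kappa_\beta=\sup_{p\in\mathcal P}\Big\{2p(0)-2\int p-\|p\|_\beta^2\Big\}.$$

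The first problem is dual to the obstacle problem of minimizing $(2\pi)^{-1}\int|t|^{-2\beta}|\phi_u|^2$ subject to $u\ge-a$ and $\int Ku=\lambda$.

**Proposition 2.1.** *Let $\beta\ge1$ and assume* (A3).

(a) *For $a>0$, we have $\Lambda(\lambda,a)\ge\lambda^2/\|K\|_\beta^2$, with equality if and only if $\lambda\,\mathcal DK(y)\ge-a\|K\|_\beta^2$ for all $y$. These values of $\lambda$ form a compact interval with $0$ in its interior.*

(b) *We have $0<\kappa_\beta<\infty$. If $1\le\beta\le2$, then*

$$\kappa_\beta=\frac{2}{(4\beta^2-1)\Gamma(2\beta+1)}\left(\frac{\Gamma(\beta+\frac12)}{\sqrt\pi\,\Gamma(\beta)}\right)^{2\beta}.$$

In particular, $\kappa_1=1/12$ and $\kappa_2=9/5120$. The value of $\kappa_1$ is equivalent to a case of the sharp inequality of Sz.-Nagy (1941).

For $\sigma=\pm1$, put $K_\sigma=\sup_y\sigma K(y)\ge0$. For $\lambda\ne0$ with sign $\sigma$ and for $a>0$, let

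$$H(\lambda,a)=\begin{cases}\lambda^2/\|K\|_\beta^2&\text{in (R1)},\\ \Lambda(\lambda,a/d)&\text{in (R2)},\\ \kappa_\beta\,a^{1-2\beta}(|\lambda|/K_\sigma)^{2\beta+1}&\text{in (R3)},\end{cases}$$

where the last expression is infinite if $K_\sigma=0$. Set $H(0,a)=0$, and $H(\lambda,0)=\infty$ for $\lambda\ne0$. We show in Section 3 that $f_Y>0$ on $S=\{x:f_X(x)>0\}$. For $x\in S$, define

$$J_x(\lambda)=\frac{|c|^2H(\lambda,f_X(x))}{2f_Y(x)} .$$

Write $P_\mu$ for probability when $X$ has law $\mu$, and $P$ when it has density $f_X$. Call a sequence of estimators $T_n(x)$ *uniformly consistent at $x$* if

$$\sup_\mu P_\mu\big(|T_n(x)-\theta_n(x,\mu)|>\eta d_n\big)\to0\quad\text{for every }\eta>0. \tag{2.1}$$

Some such requirement is needed to exclude an estimator that guesses $f_X$. The kernel estimator satisfies it, because its variance is at most $(L+o(1))\|f_\varepsilon\|_\infty d_n^2/v_n$ under every $\mu$. It is equivalent to require (2.1) only for laws with smooth densities. Indeed, for fixed $n$, convolving $\mu$ with a sufficiently narrow normal law changes $\theta_n$, and the law of the sample in total variation, arbitrarily little.

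Our first theorem is the lower bound.

**Theorem 2.1.** *Assume* (A1)–(A5) *and one of* (R1)–(R3). *If $x\in S$ and $T_n(x)$ is uniformly consistent at $x$, then for every open $G\subset\mathbb R$,*

$$\liminf_{n\to\infty}\frac1{s_n}\log P\Big(\frac{T_n(x)-\theta_n(x)}{d_n}\in G\Big)\ge-\inf_{\lambda\in G}J_x(\lambda).$$

To attain this bound we use majorants and minorants of the kernel. For $j\ge1$, put $r_j=e^{-\sqrt j}$, and let $\mathcal W_j$ be the set of real Lipschitz functions $w$ with

$$\int w^2\le r_j^{1-2\beta},\quad\int y^2w^2\le r_j^{2-2\beta},\quad\|w\|_\infty\le j^{1/4}r_j^{-\beta},\quad\|w'\|_\infty\le j^{1/4}r_j^{-\beta-1}.$$

These sets increase with $j$. For $\sigma=\pm1$ and $k\in\{0,1\}$, let $\mathcal W_n(j,\sigma,k)$ consist of those $w\in\mathcal W_j$ for which

$$p_w:=\sigma\big(w*f_\varepsilon-K(\cdot/h_n)\big)\ge0,\qquad\int_{|y|>\sqrt{r_j}}p_w\le k\,r_j^{5/4}.$$

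From each nonempty class with $j\le\log^2n$, select a function $w_{j\sigma k}$ that minimizes $\int p_w$. A minimizer exists: a minimizing sequence has a locally uniformly convergent subsequence, along which $p_w$ converges pointwise, and Fatou's lemma applies to the objective and to the integral constraints. Put

$$\hat f_w(x)=\frac1{nh_n}\sum_{i=1}^nw(x-Y_i).$$

Start with the value $T=\hat f_n(x)$ and run through the selected functions from the largest $j$ to the smallest, breaking ties in a fixed way. At $w=w_{j\sigma k}$, replace $T$ by $\min\{T,\hat f_w(x)\}$ if $\sigma=1$, and by $\max\{T,\hat f_w(x)\}$ if $\sigma=-1$. Call the final value $\tilde f_n(x)$. This estimator is continuous in $x$, and its construction involves neither $b_n$ nor $f_X$.

**Theorem 2.2.** *Assume* (A1)–(A5) *and one of* (R1)–(R3). *Then $\tilde f_n(x)$ is uniformly consistent at every $x\in\mathbb R$. For $x\in S$ and every closed $F\subset\mathbb R$,*

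$$\limsup_{n\to\infty}\frac1{s_n}\log P\Big(\frac{\tilde f_n(x)-\theta_n(x)}{d_n}\in F\Big)\le-\inf_{\lambda\in F}J_x(\lambda).$$

*Hence $(\tilde f_n(x)-\theta_n(x))/d_n$ satisfies the moderate deviation principle with speed $s_n$ and the optimal rate function $J_x$.*

In (R1) we have $J_x=I_x$, so Song's pointwise rate cannot be improved. In (R2), Proposition 2.1(a) says exactly for which $\lambda$ it can be. In (R3) the speed can be improved.

For example, take $f_\varepsilon(y)=e^{-|y|}/2$ and the Gaussian kernel, so that $\mathcal DK=K^{(4)}$. In (R2), $J_x(\lambda)=I_x(\lambda)$ exactly when the relative deviation $\lambda d/f_X(x)$ lies in an interval with endpoints approximately $-0.177$ and $0.286$. In (R3), the speed is $n(d_nh_n)^5$, and

$$J_x(\lambda)=\frac{9(2\pi)^{5/2}\lambda^5}{10240\,f_X(x)^3f_Y(x)}\quad(\lambda\ge0),\qquad J_x(\lambda)=\infty\quad(\lambda<0).$$

For the supremum norm, define the nondecreasing function

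$$J(\lambda)=\inf_{x\in S}\min\{J_x(\lambda),J_x(-\lambda)\},\qquad\lambda>0.$$

**Theorem 2.3.** *Assume* (A1)–(A5) *and one of* (R1)–(R3), *and let $\lambda>0$. If $T_n$ is uniformly consistent at every $x$ and $\|T_n-\theta_n\|_\infty$ is measurable, then*

$$\liminf_{n\to\infty}\frac1{s_n}\log P\big(\|T_n-\theta_n\|_\infty>\lambda d_n\big)\ge-J(\lambda+).$$

*If $J$ is continuous at $\lambda$, then*

$$\lim_{n\to\infty}\frac1{s_n}\log P\big(\|\tilde f_n-\theta_n\|_\infty>\lambda d_n\big)=-J(\lambda). \tag{2.2}$$

*In* (R1) *and* (R3) *this covers every $\lambda>0$, since in these regimes, respectively,*

$$J(\lambda)=\frac{\lambda^2}{2L\sup_Sf_Y}\qquad\text{and}\qquad J(\lambda)=\frac{|c|^2\kappa_\beta\,\lambda^{2\beta+1}}{2\|K\|_\infty^{2\beta+1}\,\|f_X^{2\beta-1}f_Y\|_\infty}.$$

The gain over $I(\lambda)$ can be arbitrarily large even in (R1). If $f_\varepsilon(y)=ye^{-y}1_{\{y>0\}}$ and $S\subset[0,\rho]$, then $\sup_Sf_Y\le\rho$, whereas $\|f_Y\|_\infty\to1/e$ as $\rho\to0$.

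The results for $\tilde f_n$ can also be centered at the density.

**Corollary 2.1.** *Assume* (A1)–(A5) *and one of* (R1)–(R3). *In* (R1), *assume also that $\|\theta_n-f_X\|_\infty=o(d_n)$. Then the moderate deviation principle of Theorem 2.2, and the limit* (2.2) *at continuity points of $J$, hold with $f_X$ in place of $\theta_n$.*

## 3. Proofs of the main results

We write $h=h_n$, and $C$ denotes a constant that does not depend on $n$. By (A5), $nh\to\infty$, $b_n/\log n\to\infty$ and $s_n/\log n\to\infty$. Both $f_X$ and $f_Y$ are bounded, uniformly continuous, and vanish at infinity.

If $f_\varepsilon$ vanished almost everywhere near $0$, then (A2) and the Cauchy–Schwarz inequality would give $f_\varepsilon^{(m)}\in L^1(\mathbb R)$. This would imply $\phi_\varepsilon(t)=O(t^{-m})$, contrary to (A1). Thus $0$ is in the support of $\varepsilon$, and $f_Y>0$ on $S$.

For $q\in\mathcal T$, the Cauchy–Schwarz inequality gives $\int(1+|t|)^{2\beta}|\phi_q|<\infty$. Splitting the inversion integral at $|t|=t_0$ gives, for every $t_0>0$,

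$$p(0)\le\frac{t_0}\pi\int p+C(t_0)\|p\|_\beta,\qquad p\in\mathcal P. \tag{3.1}$$

Finally, $\|p(\cdot/\rho)\|_\beta^2=\rho^{1-2\beta}\|p\|_\beta^2$. For $M,a>0$, replacing $p$ by $M\rho^{2\beta-1}p(\cdot/\rho)$ with $\rho=M/a$ therefore yields

$$\sup_{p\in\mathcal P}\Big\{2Mp(0)-2a\int p-\|p\|_\beta^2\Big\}=\kappa_\beta M^{2\beta+1}a^{1-2\beta}. \tag{3.2}$$

**Proof of Proposition 2.1.** (a) Put $\tau_0=\lambda/\|K\|_\beta^2$. The expression maximized in $\Lambda$ equals

$$\frac{\lambda^2}{\|K\|_\beta^2}-2\int(a+\tau_0\mathcal DK)p-\|(\tau-\tau_0)K+p\|_\beta^2 .$$

Taking $\tau=\tau_0$ and $p=0$ gives the inequality. Equality holds if $a+\tau_0\mathcal DK\ge0$. Otherwise, take $\tau=\tau_0$ and a small multiple of a nonzero $p$ supported where this continuous function is negative. This gives strict inequality.

The function $|t|^{2\beta}\phi_K$ and its derivative are square integrable, so $\mathcal DK\in L^1$ and $\int\mathcal DK=0$. Hence the nonzero bounded function $\mathcal DK$ takes both signs, which proves the last claim.

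(b) Finiteness follows from (3.1). For positivity, take a small multiple of a $p$ with $p(0)>\int p$.

Now let $1\le\beta\le2$, and put

$$\psi_0(y)=(1-y^2)_+^\beta,\qquad\psi(y)=\int_0^1r^{2\beta-2}\psi_0(y/r)\,dr,$$

$$M_0=4^\beta\Gamma(\beta)\Gamma(\beta+1),\qquad a_0=\Gamma(2\beta+1).$$

The function $\psi$ is continuous and even, and $0\le\psi(y)\le C(1-|y|)_+^{\beta+1}$. Direct integration and the duplication formula give

$$\psi(0)=\frac1{2\beta-1},\qquad a_0\int\psi=\frac{M_0}{2\beta+1},\qquad\frac{M_0}{a_0}=\frac{\sqrt\pi\,\Gamma(\beta)}{\Gamma(\beta+\frac12)}. \tag{3.3}$$

We claim that $V=\mathcal D\psi$ has the form

$$V=M_0\delta_0-a_01_{(-1,1)}+\nu, \tag{3.4}$$

where $\nu$ is a finite nonnegative measure on $\{|y|\ge1\}$. For $\beta=2$ we have $\psi(y)=(1-|y|)_+^3(1+3|y|)/3$, and four differentiations give (3.4) with $\nu=8(\delta_{-1}+\delta_1)$.

Suppose that $\beta<2$. Poisson's and Weber's integrals for the Bessel function $\mathsf J_{\beta+1/2}$ (Watson, 1944, §3.3 and §13.24) are

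$$\phi_{\psi_0}(z)=\sqrt\pi\,\Gamma(\beta+1)(2/z)^{\beta+1/2}\mathsf J_{\beta+1/2}(z)\quad(z>0),$$

$$\int_0^\infty z^{\beta-3/2}\mathsf J_{\beta+1/2}(z)\,dz=\frac{2^{\beta-3/2}\Gamma(\beta)}{\Gamma(3/2)}.$$

Consequently,

$$\phi_V(t)=\int_0^{|t|}z^{2\beta-1}\phi_{\psi_0}(z)\,dz\longrightarrow M_0\qquad(|t|\to\infty). \tag{3.5}$$

The equality in (3.5) gives $t\phi_V'(t)=|t|^{2\beta}\phi_{\psi_0}(t)$, that is, $(yV)'=-\mathcal D\psi_0$.

Getoor (1961) showed that $\mathcal D\psi_0=\Gamma(2\beta+1)$ on $(-1,1)$ for $0<\beta<1$. This extends to all $\beta>0$, since both sides, tested against a function in $C_c^\infty(-1,1)$, are analytic in $\operatorname{Re}\beta>0$. As $yV$ is odd, it follows that $V=-a_0$ on $\{0<|y|<1\}$. On $\{|y|>1\}$, the formula for the inverse Fourier transform of $|t|^{2\beta}$ gives

$$V(y)=-\frac{a_0\sin\pi\beta}{\pi}\int\frac{\psi(z)}{|y-z|^{1+2\beta}}\,dz\ge0 .$$

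Its integral over that set is at most $C\int_{-1}^1(1-|z|)^{1-\beta}dz<\infty$.

Thus $V$ is an integrable function plus a distribution supported on $\{-1,0,1\}$. The transform of the latter is a combination of $e^{-\mathbf it}$, $1$ and $e^{\mathbf it}$ with polynomial coefficients. By (3.5) and the Riemann–Lebesgue lemma it tends to $M_0$, so it is identically $M_0$. This proves (3.4).

Since $\phi_V$ is bounded, $\|\psi\|_\beta<\infty$. For $p\in\mathcal P$, (3.4) gives

$$2M_0p(0)-2a_0\int p-\|p\|_\beta^2\le2\langle\psi,p\rangle_\beta-\|p\|_\beta^2\le\|\psi\|_\beta^2 .$$

Mollifications of $\psi$ belong to $\mathcal P$ and converge to $\psi$ uniformly and in $\|\cdot\|_\beta$. Since $\int\psi\,d\nu=0$, they give equality in the limit. By (3.2) and (3.3),

$$\kappa_\beta M_0^{2\beta+1}a_0^{1-2\beta}=\|\psi\|_\beta^2=M_0\psi(0)-a_0\int\psi=\frac{2M_0}{4\beta^2-1},$$

which is the stated formula. □

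The lower bound requires perturbations that have compact support and preserve nonnegativity. For $a>0$ and $M\ge0$, let $\mathcal U(a,M)$ be the set of signed measures

$$u=M\delta_0+\omega(y)\,dy,\qquad\omega\in C_c^\infty,\quad\min\omega>-a,$$

whose moments of orders $0,\dots,m-1$ vanish. For such $u$ we have $|\phi_u(t)|\le C\min(|t|^m,1)$, so

$$\|u\|_{-\beta}^2:=\frac1{2\pi}\int|t|^{-2\beta}|\phi_u(t)|^2dt<\infty .$$

**Lemma 3.1.** *Let $q\in\mathcal T$, $a>0$ and $M\ge0$. Let $R_*$ be the infimum over $\mathcal P$ of*

$$R(p)=2a\int p-2Mp(0)+\|q+p\|_\beta^2 .$$

*For every $\eta\in(0,1)$ there are $\gamma\in(1-\eta,1)$ and $u\in\mathcal U(a,\gamma M)$ with $2\int q\,du-\|u\|_{-\beta}^2\ge R_*-\eta$.*

**Proof.** By (3.1), $R_*$ is finite. Let $p_i$ be a minimizing sequence. By the parallelogram law it is Cauchy in $\|\cdot\|_\beta$, so $|t|^\beta\phi_{q+p_i}$ converges in $L^2$ to some $\Theta$. Let $u_0$ be the real tempered distribution with $\phi_{u_0}=|t|^\beta\Theta$. It acts on $\zeta\in\mathcal T$ by $u_0(\zeta)=\lim_i\langle q+p_i,\zeta\rangle_\beta$.

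Expand $R(p_i+\tau p)\ge R_*$ for $\tau>0$, and $R((1+\tau)p_i)\ge R_*$ for $|\tau|<1$. Letting $i\to\infty$ and then $\tau\to0$ gives

$$u_0(p)\ge Mp(0)-a\int p\quad(p\in\mathcal P),\qquad a\int p_i-Mp_i(0)+\langle q+p_i,p_i\rangle_\beta\to0. \tag{3.6}$$

The functional $\Psi(u)=\pi^{-1}\int\phi_q\overline{\phi_u}-\|u\|_{-\beta}^2$ is continuous in $\|\cdot\|_{-\beta}$, and equals $2\int q\,du-\|u\|^2_{-\beta}$ on the classes $\mathcal U$. By the second relation in (3.6),

$$R_*=\lim_i\big\{2\langle q+p_i,q\rangle_\beta-\|q+p_i\|_\beta^2\big\}=\Psi(u_0).$$

It remains to approximate $u_0$. Fix $\gamma\in(1-\eta,1)$ with $\Psi(\gamma u_0)>R_*-\eta$.

Let $\chi\in\mathcal P$ be even with integral one, and put $\chi_\rho=\rho^{-1}\chi(\cdot/\rho)$. The function $u_1=u_0*\chi_\rho$ has an integrable transform, and $\|u_1-u_0\|_{-\beta}\to0$ as $\rho\to0$. By (3.6), $u_1\ge M\chi_\rho-a$.

To restore the atom, fix $e_0,\dots,e_{m-1}\in C_c^\infty$ with $\int y^ie_l=1_{\{i=l\}}$ for $0\le i,l<m$. Put

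$$c_\rho=-\sum_{l=1}^{m-1}\Big(\int y^l\chi_\rho\Big)e_l,\qquad\nu_\rho=\delta_0-\chi_\rho-c_\rho .$$

Then $\|c_\rho\|_\infty\to0$, the moments of $\nu_\rho$ of order less than $m$ vanish, and $\phi_{\nu_\rho}\to0$ pointwise. Also $|\phi_{\nu_\rho}(t)|\le C\min(|t|^m,1)$ uniformly in $\rho\le1$. Hence $\|\nu_\rho\|_{-\beta}\to0$. Fix $\rho$ so that

$$\Psi(\gamma u_1+\gamma M\nu_\rho)>R_*-\eta,\qquad M\|c_\rho\|_\infty<(1-\gamma)a/2 .$$

The transform of $\gamma u_1$ can be approximated, simultaneously in $L^1$ and in $L^2(|t|^{-2\beta}dt)$, by Hermitian functions in $C_c^\infty(\mathbb R\setminus\{0\})$. Each of these is the transform of $U^{(m)}$ for a real Schwartz function $U$. Since $C_c^\infty$ is dense in the Schwartz space and $m>\beta$, there is $U\in C_c^\infty$ for which $U^{(m)}-\gamma u_1$ is arbitrarily small in both $\|\cdot\|_\infty$ and $\|\cdot\|_{-\beta}$.

Put $u=U^{(m)}+\gamma M\nu_\rho$, choosing $U$ so that $\Psi(u)>R_*-\eta$ and $\|U^{(m)}-\gamma u_1\|_\infty<(1-\gamma)a/2$. The smooth part of $u$ is $U^{(m)}-\gamma M\chi_\rho-\gamma Mc_\rho$, which exceeds $-\gamma a-(1-\gamma)a=-a$. Thus $u\in\mathcal U(a,\gamma M)$. □

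**Lemma 3.2.** *Let $x\in S$ and $u\in\mathcal U(a,M)$. Let $x_n\to x$, $0<\ell_n\to0$, and $\alpha_n>0$ with $\limsup\alpha_n\le f_X(x)/a$. Let $u_n$ be the image of $u$ under $y\mapsto x_n-\ell_ny$. Then $\mu_n=f_X(z)\,dz+\alpha_n\ell_nu_n$ is a probability measure for large $n$, and the Kullback–Leibler divergence satisfies*

$$\limsup_{n\to\infty}\frac{\mathrm{KL}(\mu_n*f_\varepsilon\,\|\,f_Y)}{\alpha_n^2\ell_n^{2\beta+1}}\le\frac{|c|^2\|u\|_{-\beta}^2}{2f_Y(x)} .$$

**Proof.** The first claim follows from $u(\mathbb R)=0$, $\min\omega>-a$ and the continuity of $f_X$. Drop the index from $\alpha_n$ and $\ell_n$, and put

$$\Delta(y)=\mu_n*f_\varepsilon(y)-f_Y(y)=\alpha\ell\int f_\varepsilon(y-x_n+\ell z)\,u(dz).$$

Then $\|\Delta\|_\infty\le C\ell\to0$. Since $|\phi_\varepsilon(t)|\le C|t|^{-\beta}$, Plancherel's identity and dominated convergence give

$$\int\Delta^2=\alpha^2\ell^{2\beta+1}\big(|c|^2\|u\|_{-\beta}^2+o(1)\big). \tag{3.7}$$

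Because its moments vanish, $u=U^{(m)}$ in the sense of distributions for a bounded $U$ with compact support. Fix $\rho>0$. For large $n$ and $|y-x|>\rho$, integration by parts gives

$$\Delta(y)=\alpha\ell(-\ell)^m\int f_\varepsilon^{(m)}(y-x_n+\ell z)U(z)\,dz .$$

Since $f_X$ is bounded below near $x$, we also have $\ell\int f_\varepsilon(y-x_n+\ell z)|U(z)|\,dz\le Cf_Y(y)$. By the Cauchy–Schwarz inequality,

$$\Delta(y)^2\le C\alpha^2\ell^{2m+1}f_Y(y)\int\frac{(f_\varepsilon^{(m)})^2}{f_\varepsilon}(y-x_n+\ell z)\,|U(z)|\,dz .$$

Thus on $\{|y-x|>\rho\}$ the function $\Delta$ vanishes wherever $f_Y$ does, and (A2) yields

$$\int_{|y-x|>\rho}\Delta^2/f_Y\le C\alpha^2\ell^{2m+1}=o(\alpha^2\ell^{2\beta+1}). \tag{3.8}$$

The divergence equals $\int f_Y\,\varphi(\Delta/f_Y)$, where $\varphi(z)=(1+z)\log(1+z)-z$. We have $\varphi(z)\le z^2$ for $z\ge-1$, and $\varphi(z)\sim z^2/2$ as $z\to0$. Take $\rho$ so small that $f_Y$ is bounded below on $[x-\rho,x+\rho]$. Use (3.7) on this interval and (3.8) outside it, and then let $\rho\to0$. □

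**Proof of Theorem 2.1.** Suppose that $\mu_n$ is as in Lemma 3.2, with

$$n\alpha_n^2\ell_n^{2\beta+1}=s_n,\qquad\frac{\theta_n(x,\mu_n)-\theta_n(x)}{d_n}\to\lambda'\in G. \tag{3.9}$$

Let $E_n$ be the event in the theorem. By (2.1), $P_{\mu_n}(E_n)\to1$. The data processing inequality gives

$$P_{\mu_n}(E_n)\log\frac1{P(E_n)}\le n\,\mathrm{KL}(\mu_n*f_\varepsilon\,\|\,f_Y)+\log2 .$$

Hence $\liminf s_n^{-1}\log P(E_n)\ge-|c|^2\|u\|_{-\beta}^2/(2f_Y(x))$. Given $\lambda\in G$ with $J_x(\lambda)<\infty$ and a small $\eta>0$, it therefore suffices to arrange (3.9) with

$$\|u\|_{-\beta}^2\le H(\lambda,f_X(x))+\eta. \tag{3.10}$$

For $\lambda=0$ we take $u=0$. Suppose that $\lambda\neq0$.

In (R2), put $a=f_X(x)/d$. In (R1), use Proposition 2.1(a) to choose $a$ so large that $\Lambda(\lambda,a)=\lambda^2/\|K\|_\beta^2$. The function

$$\Phi(z)=\inf\Big\{\|u\|_{-\beta}^2:u\in\mathcal U(a,0),\ \int K\,du=z\Big\}$$

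is convex and nonnegative, and $\Phi(0)=0$. By the Fenchel–Moreau theorem, its lower semicontinuous envelope at $\lambda$ equals

$$\sup_\tau\Big\{2\tau\lambda-\sup_{u\in\mathcal U(a,0)}\Big(2\tau\int K\,du-\|u\|_{-\beta}^2\Big)\Big\}.$$

Lemma 3.1, with $q=\tau K$ and $M=0$, bounds this by $\Lambda(\lambda,a)$. So some $u\in\mathcal U(a,0)$ satisfies (3.10) and $\int K\,du\in G$. With $x_n=x$, $\ell_n=h$ and $\alpha_n=d_n$, relation (3.9) holds for $\lambda'=\int K\,du$.

In (R3), let $\sigma$ be the sign of $\lambda$. Since $J_x(\lambda)<\infty$, we have $K_\sigma=\sigma K(y_0)>0$ for some $y_0$. Apply Lemma 3.1 with $q=0$, $a=f_X(x)$ and $M=|\lambda|/K_\sigma$. By (3.2), it gives $u\in\mathcal U(a,\gamma M)$ satisfying (3.10), and $\gamma\lambda\in G$ if $\eta$ is small. Take $x_n=x-hy_0$, $\ell_n=d_nh$ and $\alpha_n=1$. The ratio in (3.9) is then

$$\int K(y_0+d_ny)\,u(dy)\longrightarrow\gamma MK(y_0)=\gamma\lambda .\qquad\square$$

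We turn to $\tilde f_n$. Under $P_\mu$, let $Z_j(x)$ be the maximum of $h|\hat f_w(x)-E_\mu\hat f_w(x)|$ over the selected functions whose first index is at most $j$. There are at most $4j$ of them, and all belong to $\mathcal W_j$. For every selected $w=w_{j\sigma k}$,

$$\sigma h\big(\tilde f_n(x)-\theta_n(x,\mu)\big)\le p_w*\mu(x)+Z_j(x). \tag{3.11}$$

To see this, note that $E_\mu\hat f_w(x)=\theta_n(x,\mu)+\sigma h^{-1}p_w*\mu(x)$. Take $\sigma=1$. The running value $T$ satisfies the bound (3.11) just after the step that uses $w$. A later step can raise it only to $\hat f_{w'}(x)$, where $w'$ has sign $-1$ and first index at most $j$. Such a value is at most $\theta_n(x,\mu)+h^{-1}Z_j(x)$, so the bound persists. The case $\sigma=-1$ is symmetric.

The next lemma supplies members of $\mathcal W_j$, and the one after it controls $Z_j$.

**Lemma 3.3.** *Let $q\in\mathcal T$, $Q>\|q\|_\beta^2$, $\ell_n\to0$ and $n\ell_n\to\infty$. There are integers $j_n\to\infty$ and functions $w_n$ such that*

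$$r_{j_n}^{1-2\beta}\sim Q|c|^{-2}\ell_n^{1-2\beta},$$

*and, for large $n$, $j_n\le\log^2n$, $w_n\in\mathcal W_{j_n}$ and $w_n*f_\varepsilon=q(\cdot/\ell_n)$.*

**Proof.** Write $\ell=\ell_n$ and define $w_n$ by $\phi_{w_n}(t)=\ell\phi_q(\ell t)/\phi_\varepsilon(t)$. By (A1),

$$|1/\phi_\varepsilon(t)|\le C(1+|t|)^\beta,\qquad|(1/\phi_\varepsilon)'(t)|\le C(1+|t|)^{\beta-1}.$$

Fourier inversion gives the convolution identity and the bounds $\|w_n\|_\infty\le C\ell^{-\beta}$ and $\|w_n'\|_\infty\le C\ell^{-\beta-1}$. Plancherel's identity and dominated convergence give

$$\int w_n^2=\ell^{1-2\beta}\big(|c|^{-2}\|q\|_\beta^2+o(1)\big),\qquad\int y^2w_n^2=\frac1{2\pi}\int|\phi_{w_n}'|^2\le C\ell^{3-2\beta}.$$

Let $j_n$ be the least $j$ with $r_j^{1-2\beta}\ge Q|c|^{-2}\ell^{1-2\beta}$. The asymptotic equivalence holds because $r_{j+1}/r_j\to1$. In particular $r_{j_n}\asymp\ell$, and the other claims follow. □

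**Lemma 3.4.** *Let $j_n\to\infty$ with $j_n\le\log^2n$, and write $r=r_{j_n}$. Suppose that $0<t_n=O(r)$ and that $N_n=nt_n^2r^{2\beta-1}$ satisfies $N_n/\log n\to\infty$. If $A\subset\mathbb R$ is nonempty and $g>\sup_Af_Y$, then*

$$\limsup_{n\to\infty}\frac1{N_n}\log P\Big(\sup_{x\in A}Z_{j_n}(x)\ge t_n\Big)\le-\frac1{2g}.$$

**Proof.** Choose $\rho>0$ and $g'<g$ so that $f_Y\le g'$ on the $2\rho$-neighborhood of $A$, and let $A'$ be its $\rho$-neighborhood. Fix $\eta\in(0,1)$. All the bounds below hold for large $n$, uniformly in $w\in\mathcal W_{j_n}$.

Put $\xi(x)=h(\hat f_w(x)-E\hat f_w(x))$, $V(x)=Ew^2(x-Y)$ and $\bar V=gr^{1-2\beta}$. Then $\int V=\int w^2\le\bar V/g$. For $x\in A'$,

$$V(x)\le g'r^{1-2\beta}+\|f_Y\|_\infty\rho^{-2}r^{2-2\beta}\le\bar V .$$

Let $\tau=t_n/\bar V$, so that $n\tau t_n=n\tau^2\bar V=N_n/g$. Since $\tau\|w\|_\infty\le Cj_n^{1/4}r^\beta\to0$, a second order expansion of the exponential gives

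$$E\cosh(n\tau\xi(x))\le\exp\{(1+\eta)n\tau^2V(x)/2\}.$$

By convexity, for $x\in A'$,

$$E\cosh(n\tau\xi(x))-1\le\frac{V(x)}{\bar V}\exp\Big\{\frac{(1+\eta)N_n}{2g}\Big\}.$$

The function $\xi$ has Lipschitz constant at most $n^{\beta+2}$, and $t_n\ge n^{-1/2}$. So if $\sup_A|\xi|\ge t_n$, then $|\xi|\ge(1-\eta)t_n$ on a subinterval of $A'$ of length $n^{-\beta-3}$. Markov's inequality for $\int_{A'}(\cosh(n\tau\xi)-1)$ now yields

$$P\Big(\sup_A|\xi|\ge t_n\Big)\le\frac{n^{\beta+3}}g\cdot\frac{\exp\{(1+\eta)N_n/(2g)\}}{\cosh\{(1-\eta)N_n/g\}-1}.$$

Sum over the at most $4\log^2n$ selected functions, let $n\to\infty$, and then let $\eta\to0$. □

Two further facts about $\Lambda$ are needed. Let $\lambda>0$ and $\sigma=\pm1$. In the definition of $\Lambda(\sigma\lambda,a)$, the terms with $\sigma\tau\le0$ are nonpositive. In the others, replace $p$ by $|\tau|p$ and maximize over $|\tau|$. This gives

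$$\Lambda(\sigma\lambda,a)=\sup\Big\{\frac{(\lambda-a\int p)^2}{Q}:\ p\in\mathcal P,\ a\int p<\lambda,\ Q>\|K+\sigma p\|_\beta^2\Big\}. \tag{3.12}$$

Moreover,

$$\inf_{p\in\mathcal P}\|K+\sigma p\|_\beta=0. \tag{3.13}$$

Indeed, take $K_0\in C_c^\infty$ close to $K$ in $\|\cdot\|_\beta$, and $p_1\in\mathcal P$ equal to $\|K_0\|_\infty$ near zero. For large $\rho$, the function $p=p_1(\cdot/\rho)-\sigma K_0$ lies in $\mathcal P$, and $\|K+\sigma p\|_\beta\le\|K-K_0\|_\beta+\rho^{1/2-\beta}\|p_1\|_\beta$.

In particular, $\Lambda(\sigma\lambda,0)=\infty$. As a supremum of continuous nonincreasing functions of $a$, the function $\Lambda$ is right continuous in $a$. Therefore $H(\sigma\lambda,\cdot)$ is right continuous on $(0,\infty)$ in every regime, and also at $0$ in (R2) and (R3).

**Lemma 3.5.** *Let $A\subset\mathbb R$ be nonempty and $g>\sup_Af_Y$. Suppose that $f_X\le a$ on the $\rho$-neighborhood of $A$, where $a\ge0$ and $\rho>0$. Then, for $\lambda>0$ and $\sigma=\pm1$,*

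$$\limsup_{n\to\infty}\frac1{s_n}\log P\Big(\sup_{x\in A}\sigma\big(\tilde f_n(x)-\theta_n(x)\big)\ge\lambda d_n\Big)\le-\frac{|c|^2H(\sigma\lambda,a)}{2g}. \tag{3.14}$$

**Proof.** We apply Lemma 3.3 with $\ell_n=h$ in (R1) and (R2), and with $\ell_n=d_nh$ in (R3). The function $q$ will be chosen so that $w_n\in\mathcal W_n(j_n,\sigma,k)$ for a fixed $k$ and all large $n$, and so that

$$a\int p_{w_n}+k\|f_X\|_\infty r_{j_n}^{5/4}=d_nh\,(B+o(1))\quad\text{for some }B<\lambda. \tag{3.15}$$

The function $w$ selected from this class has $\int p_w\le\int p_{w_n}$. Hence the left side of (3.15) bounds $p_w*f_X$ on $A$ once $\sqrt{r_{j_n}}<\rho$. By (3.11), the event in (3.14) then implies $\sup_AZ_{j_n}\ge t_n$, with $t_n=d_nh(\lambda-B+o(1))$. In every regime,

$$t_n=O(r_{j_n}),\qquad nt_n^2r_{j_n}^{2\beta-1}\sim s_n|c|^2(\lambda-B)^2/Q .$$

By Lemma 3.4, the left side of (3.14) is at most

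$$-\frac{|c|^2(\lambda-B)^2}{2gQ}\qquad\text{for every }Q>\|q\|_\beta^2. \tag{3.16}$$

In (R1) and (R2), take $q=K+\sigma p$ with $p\in\mathcal P$. Then $p_{w_n}=p(\cdot/h)$ is supported in $\{|y|\le Ch\}$, so we may take $k=0$.

- In (R2), (3.15) holds with $B=(a/d)\int p$ whenever this is less than $\lambda$. The claim follows from (3.12) and (3.16).
- In (R1) with $a>0$, take $p=0$ and $B=0$.
- In (R1) with $a=0$, every $p$ gives $B=0$, and we use (3.13).

In (R3), let $p\in\mathcal P$ satisfy $p(0)=K_\sigma$ and $a\int p<\lambda$. For small $\eta>0$, put $p_\eta=p+\eta(1+y^2)^{-1}$ and $q=\sigma p_\eta$. For large $n$ we have $p_\eta(y)\ge\sigma K(d_ny)$ for all $y$. This holds in a fixed neighborhood of zero because $p_\eta(0)>K_\sigma$, and outside it because $|K(d_ny)|\le C/(d_ny)^2$. Thus

$$0\le p_{w_n}(y)=p_\eta(y/\ell_n)-\sigma K(y/h)\le C\ell_n^2/y^2 .$$

The integral of this function over $\{|y|>\sqrt{r_{j_n}}\}$ is $O(r_{j_n}^{3/2})$, so we may take $k=1$. Also $\int p_{w_n}=\ell_n\int p_\eta-\sigma h$, so (3.15) holds with $B=a\int p_\eta$. Letting $\eta\to0$, we obtain the bound (3.16) with $B=a\int p$ and any $Q>\|p\|_\beta^2$.

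If $a>0$ and $K_\sigma>0$, the supremum of $(\lambda-a\int p)^2/\|p\|_\beta^2$ over these $p$ is the left side of (3.2) with $M=\lambda/K_\sigma$, as one sees by maximizing there over positive multiples of $p$. It therefore equals $H(\sigma\lambda,a)$. If $K_\sigma=0$, take $p=0$. If $a=0$, dilate $p$ so that $\|p\|_\beta\to0$. In these last two cases the bound is $-\infty$, as required. □

**Proof of Theorem 2.2.** Apply Lemma 3.3 with $q=K$, $\ell_n=h$ and $Q=2\|K\|_\beta^2$. For large $n$, the function $w_n$ belongs to both classes $\mathcal W_n(j_n,\pm1,0)$ and has $p_{w_n}=0$. Since $p_w$ is always continuous and nonnegative, the minimizers selected from these classes also have $p_w=0$. By (3.11),

$$h|\tilde f_n(x)-\theta_n(x,\mu)|\le Z_{j_n}(x)\quad\text{for all }x\text{ and }\mu .$$

For $w\in\mathcal W_{j_n}$, the variable $w(x-Y)$ has variance at most $C\|f_\varepsilon\|_\infty h^{1-2\beta}$ under every $\mu$, and absolute value at most $Ch^{-\beta}\sqrt{\log n}$. Bernstein's inequality bounds the probability in (2.1) by

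$$8(\log n)^2\exp\big\{-C^{-1}\min\big(v_n,\ b_n/\sqrt{\log n}\big)\big\},$$

where $C$ depends on $\eta$ but not on $x$ or $\mu$. This tends to zero by (A5).

The bound for closed $F$ is trivial if $0\in F$. Otherwise, on each half-line that meets $F$, apply Lemma 3.5 to the point of $F$ nearest zero, with $A=\{x\}$. Then let $a\downarrow f_X(x)$ and $g\downarrow f_Y(x)$. The bound for open sets follows from Theorem 2.1. □

**Proof of Theorem 2.3.** For the lower bound, apply Theorem 2.1 at each $x\in S$ with $G=\{z:|z|>\lambda\}$, and optimize over $x$. This bound applies to $\tilde f_n$ by Theorem 2.2.

For the upper bound, fix $C_0<J(\lambda)$ and $\sigma=\pm1$. We claim that each $x\in\mathbb R$ lies in an open interval $A$ on which Lemma 3.5 applies with $|c|^2H(\sigma\lambda,a)/(2g)>C_0$.

- For $x\in S$, use the continuity of $f_X$ and $f_Y$ and the right continuity of $H(\sigma\lambda,\cdot)$.
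- For $x\notin S$ in (R2) or (R3), use $H(\sigma\lambda,a)\to\infty$ as $a\downarrow0$.
- For $x\in\bar S\setminus S$ in (R1), use $f_Y(x)\le\sup_Sf_Y$ and the fact that $H$ does not depend on $a>0$.
- For $x\notin\bar S$ in (R1), take $a=0$.

The same inequality can be arranged for $A=\{|x|>R\}$ with $R$ large. There we take $a=\|f_X\|_\infty$, so that $H(\sigma\lambda,a)>0$, and $g$ can be made as small as we wish. Finitely many of these sets cover $\mathbb R$. Summing over them and over $\sigma$, and letting $C_0\uparrow J(\lambda)$, gives

$$\limsup_{n\to\infty}\frac1{s_n}\log P\big(\|\tilde f_n-\theta_n\|_\infty\ge\lambda d_n\big)\le-J(\lambda).$$

This proves (2.2). The two formulas for $J$ follow from its definition. □

**Proof of Corollary 2.1.** By (A3) and (A4), $\|\theta_n-f_X\|_\infty\to0$. Hence $\|\theta_n-f_X\|_\infty=o(d_n)$ in all three regimes. The function $J_x$ has compact level sets, so a deterministic shift tending to zero preserves the moderate deviation principle. For the supremum norm, apply the two bounds in the preceding proof at $\lambda\pm\eta$ and let $\eta\to0$. □
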